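\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\negate}{\overline}
\newcommand{\PHP}{\mathrm{PHP}}

\title{A simpler and shorter DRAT proof\\of the Pigeonhole Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pigeonhole formula $\PHP(n)$ is a classical test for clausal proof systems.
Grosof, Zhang, and Heule refuted it in DRAT with $\frac52n^3+O(n^2)$ clause additions,
by running Cook's induction on fresh variables and re-encoding the at-most-one constraints in every round.
We show that the induction can be run on the original variables, so that no at-most-one constraint has to be derived at all.
The resulting DRAT proof has three kinds of clauses, each justified in a few lines.
It adds $\frac23n^3+O(n^2)$ clauses, which is fewer than the earlier construction for every $n\ge2$.
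It relies on deletions, but for $n\ge3$ it is shorter even when these are counted.
A separate construction, which does use new variables, reaches the same leading coefficient $\frac23$ without deletions.
\end{abstract}

\section{Introduction}

A SAT solver that reports unsatisfiability is expected to back up its answer with a proof, usually in the DRAT format~\cite{WHH}.
Hand-made DRAT proofs of hard formulas show what the format can do.
They are most useful as models for solvers when they are both short and easy to understand.

The Pigeonhole Principle is the usual test case.
Its resolution proofs have exponential length~\cite{Haken}, whereas Cook~\cite{Cook} found extended resolution proofs of length $O(n^4)$.
Heule, Kiesl, and Biere~\cite{HKB} gave cubic proofs without new variables in the PR system, whose steps can swap two pigeons at once.
Heule and Biere~\cite{HB} translated these into DRAT proofs of cubic length with one extra variable.
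Cubic scaling has also been observed for a BDD-based solver~\cite{BBH}.

Grosof, Zhang, and Heule~\cite{GZH} obtained the best explicit DRAT bound that we know of.
For $n\ge2$, the number of clauses added by their construction is
\begin{equation}\label{eq:G}
G(n)=\begin{cases}
\frac52n^3-\frac{35}8n^2+\frac{11}4n+2 & \text{for even } n,\\[2pt]
\frac52n^3-\frac{35}8n^2+3n+\frac{15}8 & \text{for odd } n.
\end{cases}
\end{equation}
Like Cook, they define a smaller instance on fresh variables in each round.
Most of their work goes into showing that the new instance again has at most one pigeon per hole.
This takes a chain of auxiliary variables, a division of the pigeons into groups of three types,
and propagation arguments that run along the chains of two consecutive rounds.

Fresh variables are known to be avoidable at polynomial cost.
This follows from the general simulation of Buss and Thapen~\cite{BT}.
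Recently, Chi~\cite[Example~4.6]{Chi} fitted Cook's proof into the original variable names, with a bound of $O(n^4)$ steps.
Rebola-Pardo~\cite{RP} gives short pigeonhole proofs without new variables using a more general rule than that of DRAT.
These results leave a natural question:
\begin{quote}
Can staying with the original variables make a DRAT proof of $\PHP(n)$ both simpler and shorter?
\end{quote}
It can.

\begin{theorem}\label{thm:main}
For every $n\ge1$, the standard formula $\PHP(n)$ has a DRAT proof without new variables that adds
$n(n+1)(4n-1)/6$ clauses and deletes $2(n^3-n)/3$ clauses.
The number of additions is less than $G(n)$ for all $n\ge2$.
The number of additions and deletions together is less than $G(n)$ for all $n\ge3$.
\end{theorem}

The paper is organized around three contributions:
\begin{itemize}
\item Section~\ref{sec:proof} lists the clauses of the proof and verifies every step.
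\item Section~\ref{sec:count} counts the steps, which completes the proof of Theorem~\ref{thm:main}
and with it a new proof of the bound~\eqref{eq:G}.
\item The proof in~\cite{GZH} has the additional feature that it needs no deletions.
Section~\ref{sec:nodel} gives an independent construction with this feature, using new variables and $\frac23n^3+O(n^2)$ additions.
It is not needed for Theorem~\ref{thm:main}.
\end{itemize}

\section{Background}

\subsection{CNF Formulas}

We regard a clause as a set of literals and a formula as a set of clauses, and write $\negate l$ for the complement of a literal $l$.
Given some assumed literals, \emph{unit propagation} repeatedly finds a clause in which all literals but one are false, and makes the last one true.
It reaches a \emph{conflict} if it falsifies a whole clause.
A clause $C$ is \emph{RUP} for a formula $F$ if assuming all literals of $C$ false leads to a conflict by unit propagation on $F$.
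Tautologies count as RUP, and so does any clause that contains a clause of $F$.

\subsection{Background on DRAT}

A clause $C$ is \emph{RAT} for $F$ on a \emph{pivot} $l\in C$ if, for every $D\in F$ with $\negate l\in D$, the resolvent
$(C\setminus\{l\})\cup(D\setminus\{\negate l\})$ is RUP for $F$.
As in~\cite{GZH}, we print pivots in bold.

A DRAT proof~\cite{WHH} modifies a working formula, initially the input, until the empty clause has been added.
A step either adds a clause that is RUP or RAT for the working formula, or deletes a clause.\footnote{A nonempty RUP clause is RAT on each of its literals.
In particular, every nonempty clause of the working formula is RAT for that formula,
so our deletions also meet the condition on deletions stated in~\cite{GZH}.}
Following~\cite{GZH}, the \emph{length} of a proof is its number of additions.

\subsection{Background on the Pigeonhole Principle}

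The variable $x_{ph}$ says that pigeon $p$ sits in hole $h$.
The formula $\PHP(k)$ has pigeons $0,\dots,k$ and holes $1,\dots,k$.
It consists of the \emph{pigeon clauses} and the \emph{hole clauses}
\begin{align*}
P^k_p&=x_{p1}\lor\dots\lor x_{pk} && (0\le p\le k),\\
H^h_{pq}&=\negate x_{ph}\lor\negate x_{qh} && (0\le p,q\le k,\ p\ne q,\ 1\le h\le k),
\end{align*}
where $H^h_{pq}$ and $H^h_{qp}$ are the same clause.
Note that $\PHP(0)$ consists of the empty clause $P^0_0$.

Cook's reduction from $\PHP(k)$ to $\PHP(k-1)$ discards pigeon $k$ and hole $k$.
A pigeon that sat in hole $k$ moves to the hole vacated by pigeon $k$.
Cook records the outcome in new variables $x'_{ph}\leftrightarrow x_{ph}\lor(x_{pk}\land x_{kh})$.

\section{High-level Overview}

The hole clauses of $\PHP(k-1)$ are already among those of $\PHP(k)$.
They have to be derived again in~\cite{Cook,GZH} only because the variables are renamed.
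We keep the variables and state Cook's move directly:
\[
x_{pk}\land x_{kh}\ \rightarrow\ x_{ph}.
\]
The obstacle is that pigeon $k$ is still in hole $h$, so the move violates $H^h_{pk}$.
We cannot simply delete the hole clauses of pigeon $k$, since they are what tells us that nobody else is in hole $h$.

We weaken them instead, to say that \emph{a pigeon may share a hole with pigeon $k$, provided that it also sits in hole $k$}.
This permits the move.
It also keeps the move safe, because at most one pigeon sits in hole $k$ and can use the permission.

Weakening clauses so that a variable can be flipped is a device from the general translation of Heule and Biere~\cite{HB}, which uses an extra variable as a switch.
Our observation is that the existing variable $x_{pk}$ can be the switch, and that the weakened clauses never have to be restored.

\section{A proof of unsatisfiability in the original variables}\label{sec:proof}

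\subsection{Detailed overview of the construction}

The proof has rounds $k=n,n-1,\dots,1$.
Round $k$ consists of four steps.
Each is carried out for all $0\le p<k$ and $1\le h<k$ before the next begins (Step~3 once for each $p$).
\begin{enumerate}
\item Add $W_{ph}=\negate x_{ph}\lor\negate x_{kh}\lor x_{pk}$, and delete $H^h_{pk}=\negate x_{ph}\lor\negate x_{kh}$.
\item Add $M_{ph}=\bm{x_{ph}}\lor\negate x_{pk}\lor\negate x_{kh}$.
\item Add $P^{k-1}_p=x_{p1}\lor\dots\lor x_{p(k-1)}$.
\item Delete $W_{ph}$.
\end{enumerate}
This is the entire construction. We show that round $k$ starts with the following invariant, which clearly holds for $k=n$.
\begin{quote}
$(I_k)$\quad The working formula contains $\PHP(k)$, and none of its other clauses contains a literal $\negate x_{ph}$ with $p,h\le k$.
\end{quote}

\subsection{Weakened clauses}

The clause $W_{ph}$ contains $H^h_{pk}$, which is still present when $W_{ph}$ is added. Hence $W_{ph}$ is RUP.
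The hole clauses of hole $k$ are not touched in this round.

\subsection{Move clauses}

We check that $M_{ph}$ is RAT on $x_{ph}$.
Every negative literal in a move clause of this round has an index equal to $k$.
So by $(I_k)$, the only clauses containing $\negate x_{ph}$ are $W_{ph}$ and the clauses $H^h_{pq}$ with $q<k$, $q\ne p$.
\begin{itemize}
\item The resolvent with $W_{ph}$ contains $x_{pk}$ and $\negate x_{pk}$, so it is a tautology.
\item For the resolvent with $H^h_{pq}$, assume $x_{pk}$, $x_{kh}$, and $x_{qh}$.
Then $W_{qh}$ propagates $x_{qk}$, and $H^k_{pq}$ is falsified.
\end{itemize}

\subsection{Deriving the shorter pigeon clauses}

The clause $P^{k-1}_p$ is RUP, by the argument used for the pigeon clauses in~\cite{GZH}.
Assume $\negate x_{ph}$ for all $h<k$.
Then $P^k_p$ propagates $x_{pk}$.
Next, the clauses $M_{ph}$ propagate $\negate x_{kh}$ for all $h<k$, and $H^k_{pk}$ propagates $\negate x_{kk}$.
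This falsifies $P^k_k$.

After Step~4, the formula contains $\PHP(k-1)$, since every hole clause deleted in this round involves pigeon $k$.
For $p,h<k$, the clauses $H^h_{pk}$ and $W_{ph}$ are gone, so $\negate x_{ph}$ occurs only in hole clauses of $\PHP(k-1)$.
Thus $(I_{k-1})$ holds.
Round~1 adds just the empty clause $P^0_0$, which ends the proof.

\section{Counting Clauses}\label{sec:count}

\subsection{The new proof}

Round $k$ has $k(k-1)$ pairs $(p,h)$.
It adds $2k(k-1)+k$ clauses and deletes $2k(k-1)$.
Summing over $k=1,\dots,n$, the numbers of additions and deletions are
\[
a(n)=\frac{n(n+1)(4n-1)}6,\qquad d(n)=\frac{2(n^3-n)}3 .
\]

\subsection{Comparison with the proof of Grosof, Zhang, and Heule}

The odd case of~\eqref{eq:G} exceeds the even expression by $\frac n4-\frac18$. Therefore
\[
G(n)-a(n)-d(n)\ \ge\ n^2\left(\tfrac76n-\tfrac{39}8\right)+\tfrac{43}{12}n+2 ,
\]
which is positive for $n\ge5$.
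The cases $n=2,3,4$ appear in the table below.
This proves Theorem~\ref{thm:main}.\qed

\begin{center}
\begin{tabular}{l|rrrrr}
$n$ & 2 & 3 & 4 & 8 & 100\\\hline
$G(n)$ & 10 & 39 & 103 & 1,024 & 2,456,527\\
$a(n)$ & 7 & 22 & 50 & 372 & 671,650\\
$a(n)+d(n)$ & 11 & 38 & 90 & 708 & 1,338,250
\end{tabular}
\end{center}

For $n\ge8$, a hardcoded ending saves a further 229 steps in~\cite{GZH}.
In that range the lower bound above exceeds 229, so our proof is shorter than that version too.
All of our figures come from the formulas: we have not run a proof checker,
and we make no comparison with the solver-generated proofs for $n\le7$ mentioned in~\cite{GZH}.

\section{A construction without deletions}\label{sec:nodel}

If deletions are forbidden, we can count pigeons instead of moving them.
The variables below are sequential counters in the sense of Sinz~\cite{Sinz},
and handling one hole at a time resembles the column scanning of Bryant and Heule~\cite{BH}.
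From~\cite{GZH} we take the idea of deriving a constraint on a new variable by RAT against the clauses that force it to be true.

\begin{theorem}\label{thm:nodel}
For every $n\ge1$, $\PHP(n)$ has a DRAT proof with new variables and no deletions that adds $n(n+1)(4n+5)/6+1$ clauses.
\end{theorem}

\subsection{Counter variables}

Read $y^k_{p,j}$ as ``at most $j$ of the pigeons $0,\dots,p$ sit in holes $k+1,\dots,n$''.
This symbol is the constant false if $j<0$.
For $j\ge0$, it is the constant true if $j>p$ or $j\ge n-k$, and a new variable otherwise.
False constants are dropped from clauses, and clauses with a true constant are omitted.
For unit propagation, this is the same as keeping the clauses and assigning the constants at the outset.

\emph{Level $k$} consists of the following clauses, for $0\le j\le n-k$ and $j\le p\le j+k$:
\[
C^k_{p,j}=\bm{\negate y^k_{p,j}}\lor y^k_{p-1,j},\qquad
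D^k_{p,j}=\bm{\negate y^k_{p,j}}\lor y^k_{p-1,j-1}\lor P^k_p .
\]
Level $n$ is just the set of pigeon clauses of $\PHP(n)$.
Level $0$ contains the implications $y^0_{j,j}\to y^0_{j-1,j-1}$ for $0\le j\le n$.
These lead from true to false, so once level $0$ is present, the empty clause is RUP.

\subsection{Deriving the next level}

Round $k=n,\dots,1$ derives level $k-1$ from level $k$.
Write $y,C,D$ for level $k$ and $y',C',D'$ for level $k-1$.
First, for $0\le j\le n-k$ and $j\le p<j+k$, add
\[
A_{p,j}=\bm{y'_{p,j}}\lor\negate y_{p,j-1},\qquad
B_{p,j}=\bm{y'_{p,j}}\lor\negate y_{p,j}\lor x_{0k}\lor\dots\lor x_{pk}.
\]
These are RAT because no $y'$ variable occurs negatively yet.

Then add the clauses $C'_{p,j}$ and $D'_{p,j}$ in order of increasing $p$.
Suppose first that $j\le n-k$, so that $y'_{p,j}$ is a variable.
By the chosen order, it occurs positively only in $A_{p,j}$ and $B_{p,j}$.
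Since $A_{p,j}$ is omitted for $j=0$ and $C'_{p,j}$ is omitted for $p=j$, the following four checks cover all resolvents.
\begin{enumerate}
\item \emph{$C'$ with $A$} ($p>j\ge1$).
Assume $y_{p,j-1}$ and $\negate y'_{p-1,j}$.
Then $C_{p,j-1}$ gives $y_{p-1,j-1}$, which falsifies $A_{p-1,j}$.
\item \emph{$C'$ with $B$} ($p>j$).
Assume $y_{p,j}$, $\negate y'_{p-1,j}$, and $\negate x_{qk}$ for $q\le p$.
Then $C_{p,j}$ gives $y_{p-1,j}$, which falsifies $B_{p-1,j}$.
\item \emph{$D'$ with $B$.}
Assume $y_{p,j}$, $\negate y'_{p-1,j-1}$, $\negate x_{qk}$ for $q\le p$, and $\negate x_{ph}$ for $h<k$.
If $j=0$, then $D_{p,j}$ is falsified.
Otherwise it gives $y_{p-1,j-1}$, which falsifies $B_{p-1,j-1}$.
\item \emph{$D'$ with $A$} ($j\ge1$).
Assume $y_{p,j-1}$, $\negate y'_{p-1,j-1}$, and $\negate x_{ph}$ for $h<k$.
Then $A_{p-1,j-1}$ gives $\negate y_{p-1,j-2}$, so $D_{p,j-1}$ gives $x_{pk}$.
The hole clauses give $\negate x_{qk}$ for $q<p$, and $C_{p,j-1}$ gives $y_{p-1,j-1}$.
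This falsifies $B_{p-1,j-1}$.
\end{enumerate}
In the remaining case $j=n-k+1$, the clause $C'_{p,j}$ is omitted, and both $y'_{p,j}$ and $y_{p,j-1}$ are the constant true.
The propagation in check~4 then shows that $D'_{p,j}$ itself is RUP.

\subsection{Counting clauses}

Round $k$ has four clauses for each of $k(n-k+1)$ variables, except that $k$ clauses $A$ and $n-k+1$ clauses $C'$ are omitted.
It also has $k$ clauses $D'$ with $j=n-k+1$.
This makes $(4k-1)(n-k+1)$ clauses.
Summing over $k$ and adding the empty clause proves Theorem~\ref{thm:nodel}.\qed

\medskip
The total equals $a(n)+n(n+1)+1$.
For $n\ge3$, this is less than $a(n)+d(n)$, and hence less than $G(n)$.
For $n=2$, the unit clause $\negate x_{01}$ followed by the empty clause is a proof with two RUP steps.
So the bound~\eqref{eq:G} can be beaten without deletions for every $n\ge2$.

\section{Conclusion}

Cook's reduction can be carried out in DRAT without renaming any variable:
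weaken the hole clauses of the last pigeon, add the moves, and shorten the pigeon clauses.
This removes the need to rederive at-most-one constraints and lowers the leading coefficient from $\frac52$ to $\frac23$.
A counting argument on new variables achieves the same coefficient without deletions.

Our bounds concern the number of clauses.
In the first construction, the RAT check of a move clause involves up to $n$ resolvents, and in the second, clauses can have about $n$ literals.
We therefore do not obtain cubic bounds in the LRAT or extended resolution cost models raised in~\cite{GZH}.
We also prove no lower bound.
Is there a DRAT proof of $\PHP(n)$ with $o(n^3)$ additions that is as easy to verify as the one in Section~\ref{sec:proof}?

\end{document}
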